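# Iterative Sketching with a Rising Cutoff: Backward Stability Without Recursion, and How Many Stages It Takes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative sketching for least squares is forward stable but is observed not to be backward stable. Xu and Lu repair it by computing each correction with a recursive inner solver. We show that the inner solver can be removed altogether. It suffices to truncate the singular value decomposition (SVD) of the sketch at a cutoff that rises geometrically from step to step. Given a subspace embedding of known distortion $\eta<1$ and a backward stable SVD, the resulting single loop reduces the backward error at any prescribed rate $\theta>\eta$, down to the unit roundoff $u$ times a polynomial in the dimensions. No assumption on the rank, the condition number or the residual is needed.

We then show how far this simplification can go. Consider linear refinement methods with polylogarithmically many steps and $K$ stages, each stage using one fixed preconditioner that commutes with the sketched Gram matrix. For worst-case embeddings and worst-case errors in the standard rounding model, their best possible backward error is $u^{K/(K+1)}$, up to dimensional and logarithmic factors. In particular, no bounded number of such stages is backward stable.

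## 1 Introduction

Sketching gives some of the fastest known algorithms for the overdetermined least-squares problem

$$
\min_{x\in\mathbb R^n}\|b-Ax\|\qquad (A\in\mathbb R^{m\times n},\ b\in\mathbb R^m). \tag{1}
$$

One compresses $A$ to a small matrix $SA$, factors it, and uses the factors as a preconditioner. Sketch-and-precondition [2, 3] passes the preconditioner to a Krylov method. Iterative sketching [4, 5] uses it in a plain refinement loop. In experiments, both stagnate well above the backward error of Householder QR [6, 7].

The established remedies use two levels of iteration. SPIR and FOSSILS, by Epperly, Meier and Nakatsukasa [8], run an inner iterative solver inside two steps of refinement. SIRR, by Xu and Lu [1], runs a recursive inner solver at every step of refinement. Later work also nests or restarts [10, 11, 12]. Xu and Lu argue that both their outer iteration and their recursion are essential. They also stress the value of a solver that can be stopped at any time. This leads to the question we study:

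> *Can sketched refinement be backward stable with no inner iteration at all, and if so, how simple can the loop be?*

The answer to the first part is yes. Our method, **S**ketched **T**runcated **R**efinement (STR), is iterative sketching in which the singular directions of $SA$ are switched off one after another, starting from the smallest. For the second part, we prove that within a natural class of linear methods the preconditioner must change an unbounded number of times, and we find the exact exponent of accuracy for each number of changes.

The ingredients of STR are classical. A truncated SVD of the sketch, with a fixed cutoff and Chebyshev iteration, is used in LSRN [13]. Cyclic Chebyshev step sizes go back to Young [14], refinement with SVD factors is analyzed in [15], and freezing converged directions resembles locking in eigensolvers. The observation that backward stability requires different accuracy in different singular directions is due to [8]. To our knowledge, the rising cutoff, its stability analysis and the lower bound are new.

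**Notation.** The norm $\|\cdot\|$ is Euclidean or spectral, $\kappa$ is the condition number of $A$, and $u$ is the unit roundoff. Iterates $x_t$ are always computed quantities. We put $r_t=b-Ax_t$, evaluated exactly, and $X_t=1+\|x_t\|$. In the upper bounds we scale so that $\|A\|=\|b\|=1$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on the parameters $\eta,\theta,p$ of Section 3.

### 1.1 Contribution

- **One loop suffices** (Theorem 2, Corollary 3). STR uses one product with $A$ and one with $A^\top$ per step. For an embedding of distortion $\eta<1$ and any $\theta\in(\eta,1)$, every iterate has backward error $\lesssim n^{3/2}\theta^t+n^2\varepsilon$. Here $\varepsilon$ is $u$ times a polynomial in the dimensions. The bound holds for matrices of any rank and any right-hand side.
- **A bounded number of stages does not suffice** (Theorem 4, Corollary 5). For linear methods whose preconditioners commute with $(SA)^\top SA$, and with polylogarithmically many steps, the optimal worst-case exponent with $K$ stages is $K/(K+1)$. Reaching $u$ up to logarithmic factors takes on the order of $\log(1/u)/\log\log(1/u)$ stages.

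## 2 Preliminary

**Subspace embeddings.** A matrix $S\in\mathbb R^{s\times m}$, $s\ge n$, is an embedding of distortion $\eta\in(0,1)$ if

$$
(1-\eta)\|y\|\le\|Sy\|\le(1+\eta)\|y\|\qquad\text{for all } y\in\operatorname{range}([A\ \ b]).
$$

Standard random sketches have this property with high probability. Our results are deterministic statements about embeddings.

**Sketched iterative refinement.** In the terminology of [1], sketched iterative refinement (SIR) is the iteration

$$
x_{t+1}=x_t+P\,A^\top(b-Ax_t),
$$

where $P$ is called the meta-solver. Iterative sketching takes $P=((SA)^\top SA)^{-1}$. SIRR applies $P$ by a recursion that makes many further products with $A$ and $A^\top$.

**Backward stability.**

**Definition (Backward error).** $\mathrm{BE}(x)$ is the infimum of $\max\{\|\Delta A\|/\|A\|,\ \|\Delta b\|/\|b\|\}$ over all perturbations for which $x$ minimizes $\|(b+\Delta b)-(A+\Delta A)y\|$ over $y$. A solver is backward stable if its output has $\mathrm{BE}$ at most $u$ times a polynomial in the dimensions.

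Taking $\Delta A=-A$ shows that $\mathrm{BE}\le1$. We use the following elementary form of known backward error estimates [16, 8].

**Lemma 1.** Let $r=b-Ax\neq0$ and $X=1+\|x\|$.

(a) If $\|A\|=\|b\|=1$, then for every $w\in\mathbb R^m$,

$$
\mathrm{BE}(x)\le \frac{3\|w\|}{X}+\frac{2\|A^\top(r-w)\|}{\|r\|}.
$$

(b) If $x$ solves a perturbed problem with $\|\Delta A\|,\|\Delta b\|\le\delta$, then for every unit vector $v$,

$$
|v^\top A^\top r|\le\delta\,(2\|Av\|X+\|r\|).
$$

**Floating-point arithmetic.** We work in the standard model [17, Ch. 2]: each operation has relative error at most $u$, and there is no underflow or overflow. We assume that $\|S\|$ is bounded by a polynomial in the dimensions and that the SVD is computed by a backward stable routine.

**Fact** ([17, Ch. 3], [18, §4.9]). There is a polynomial $c(m,n,s)\ge1$ such that, with $\varepsilon=c(m,n,s)u$, the computed singular values $\sigma_1\ge\dots\ge\sigma_n$ of the computed sketch satisfy

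$$
SA+F=U\Sigma V^\top,\qquad \|F\|\le\varepsilon. \tag{2}
$$

Here $\Sigma=\operatorname{diag}(\sigma_i)$, and $U$ and $V=[v_1,\dots,v_n]$ have exactly orthonormal columns. The computed singular vector matrices lie within $\varepsilon$ of $U$ and $V$.

We write $U_k,V_k$ for the first $k$ columns and $\Sigma_k$ for the leading $k\times k$ block.

## 3 Iterative Refinement with a Rising Cutoff

**Why a fixed meta-solver fails.** This paragraph is informal. Suppose $\|r\|\approx1$. Computing $A^\top r$ commits an error of size $u$. Its component along $v_n$ moves the iterate by $u/\sigma_n^2$ and the residual by $u/\sigma_n$. Backward stability tolerates that much in the direction $Av_n$. However, the sketch makes $Av_n$ and $Av_1$ orthogonal only up to $\eta$, so an error $\eta u/\sigma_n$ appears in the dominant direction, where it is not tolerated. The next step removes this error and commits a new one.

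SIRR suppresses the leak by solving the correction equation accurately. We instead stop updating along $v_i$ once the error has fallen to about $u/\sigma_i$. The remaining steps then clean up the larger singular directions.

**Parameters.** Fix $\theta\in(\eta,1)$ and an integer $p\ge1$ with

$$
\frac{2\eta^p}{1+\eta^{2p}}<\theta^p .
$$

Every large $p$ qualifies, and $p=1$ qualifies if $\theta>2\eta/(1+\eta^2)$. Let $\omega_0,\dots,\omega_{p-1}$ be the reciprocals of the $p$ Chebyshev nodes of the interval $J=[(1+\eta)^{-2},(1-\eta)^{-2}]$, and extend them periodically. Then

$$
\max_{z\in J}\ \prod_{j=0}^{p-1}|1-\omega_jz|=\frac{2\eta^p}{1+\eta^{2p}}. \tag{3}
$$

The stage length $\ell$ is a multiple of $p$, and $\rho=\theta^{-\ell}$.

> **Algorithm 1: Sketched Truncated Refinement (STR)**
>
> **Input:** $A$, $b$, $S$, the parameters above, and an initial relative cutoff $\lambda>0$.
>
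> 1. Compute the SVD of $SA$. Put $\lambda_t=\lambda\sigma_1\rho^{\lfloor t/\ell\rfloor}$ and $k_t=\#\{i:\sigma_i\ge\lambda_t\}$.
> 2. With $k=k_0$, set $x_0=V_k\Sigma_k^{-1}U_k^\top(Sb)$.
> 3. For $t=0,1,\dots$, while $k=k_t\ge1$, set
> $$x_{t+1}=x_t+\omega_tV_k\Sigma_k^{-2}V_k^\top\big(A^\top(b-Ax_t)\big).$$

All products are evaluated from right to left in working precision. After the sketch and its SVD, each step costs $O(mn)$ operations.

## 4 Stability and Its Limits

### 4.1 STR is Backward Stable

After enlarging the polynomial in $\varepsilon$, the Fact and the standard bounds for matrix–vector products give the following description of the computed iterates. For the initial guess, with $k=k_0$,

$$
x_0=y_0+h,\qquad y_0=V_k\Sigma_k^{-1}U_k^\top(Sb+f),\qquad \|f\|\le\varepsilon,\quad \|h\|\le\varepsilon\|y_0\|. \tag{4}
$$

For step $t$, with $k=k_t$,

$$
\begin{gathered}
x_{t+1}=x_t+d_t+h_t,\qquad d_t=\omega_tV_k\Sigma_k^{-2}\big(V_k^\top A^\top(r_t+f_t)+e_t\big),\\
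\|f_t\|\le\varepsilon X_t,\qquad \|e_t\|\le\varepsilon\|r_t+f_t\|,\qquad \|h_t\|\le\varepsilon(X_t+\|d_t\|).
\end{gathered} \tag{5}
$$

The vector $f_t$ is the error in the residual. The vector $e_t$ collects the errors in the products with $A^\top$ and $V_k^\top$ and the relative errors of the diagonal scaling. The vector $h_t$ collects the errors in the product with $V_k$ and in the addition. The vectors $f,h$ arise in the same way. We ignore the rounding of the cutoffs, which affects only constants. The proof uses nothing about the errors beyond (2), (4) and (5).

**Theorem 2.** There is a constant $C_0=C_0(\eta,\theta,p)$ with the following property. Let $A\neq0$ and $b\ne0$ be arbitrary, let $S$ be an embedding of distortion $\eta$, and suppose that

$$
\lambda\ge C_0\,\ell\,\varepsilon\,(\rho+\ell\sqrt n).
$$

Then, under the arithmetic assumptions of Section 2, every iterate of STR satisfies

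$$
\mathrm{BE}(x_t)\lesssim n^{3/2}\big(\lambda+\rho^{-\lfloor t/\ell\rfloor}\big).
$$

In particular, the last iterate satisfies $\mathrm{BE}\lesssim n^{3/2}\lambda$.

**Corollary 3.** In the setting of Theorem 2, assume $\varepsilon\le1/2$ and take the smallest permitted $\lambda$.

(a) With $\ell=p$, every iterate satisfies

$$
\mathrm{BE}(x_t)\lesssim n^{3/2}\theta^t+n^2\varepsilon .
$$

The loop ends after at most $\log(1/u)/\log(1/\theta)+p$ steps, with $\mathrm{BE}\lesssim n^2\varepsilon$. Thus STR is backward stable.

(b) For every $K\ge1$ there is an $\ell$ for which STR, run with at most $K$ cutoffs and $O(K+\log(1/u))$ steps, attains

$$
\mathrm{BE}\lesssim n^2\log^2(1/\varepsilon)\,\varepsilon^{K/(K+1)}.
$$

**Remark 1.** The rate $\theta$ may be arbitrarily close to $\eta$, the exact-arithmetic rate of Chebyshev iteration with this preconditioner. The constants grow as $\theta\to\eta$ or $\theta\to1$. Since part (a) covers every iterate, the loop can be stopped at any time with a guarantee.

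### 4.2 Few Stages are Not Enough

We now ask whether a cleverer meta-solver could be kept fixed, or changed only a few times.

**Definition ($K$-stage linear refinement).** The method starts from $x_0=P_0(SA)^\top Sb$ and runs at most $K$ consecutive stages, with at most $T$ steps in total. In stage $j$ it iterates

$$
x_{t+1}=x_t+\omega_tP_j\,A^\top(b-Ax_t)+\mu_t(x_t-x_{t-1}).
$$

The matrices $P_1,\dots,P_K$ commute with $(SA)^\top SA$. The step sizes satisfy $1/\Omega\le\omega_t\le1$. The momentum coefficients satisfy $|\mu_t|\le1$, with $\mu_t=0$ at the first step of each stage. Subject to this, the matrices, coefficients and stage lengths may depend arbitrarily on $u$ and on the sketch $S[A\ \ b]$. The residual is formed first, and $A^\top$ is applied to it by ordinary inner products.

The class allows the zero and sketch-and-solve initial guesses, and any shift, truncation or other spectral filter of the sketch. Iterative sketching, with or without damping and momentum, has $K=1$. STR with $K$ cutoffs belongs to the class after its step sizes are rescaled, with $\Omega=(1+\eta)^2/(1-\eta)^2$.

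**Theorem 4.** Let $\eta,u\in(0,1)$ and $K,T,\Omega\ge1$. For every $K$-stage linear refinement method there are a problem with $n=K+1$ columns and $m=n+1$ rows, an embedding of distortion $\eta$, and rounding errors permitted by the standard model, such that the output $x$ satisfies

$$
\mathrm{BE}(x)\ \ge\ \frac{\eta}{100}\left(\frac{\eta\,u}{64\sqrt{n}\,\Omega\,T^2}\right)^{K/(K+1)} .
$$

At most $n$ operations of the entire computation are inexact.

Appending zero rows makes the example as tall as desired.

**Corollary 5.** Fix $\eta$, let $u\to0$, and consider $K$-stage linear refinement methods with $T$ and $\Omega$ polylogarithmic in $1/u$. Take the worst case over problems, embeddings of distortion $\eta$ and standard-model errors. Ignore factors polynomial in the dimensions and in $\log(1/u)$.

(a) For fixed $K$, the optimal backward error is $u^{K/(K+1)}$.

(b) Backward error $u$ requires on the order of $\log(1/u)/\log\log(1/u)$ stages, and this many suffice.

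**Remark 2.** For $K=1$, any fixed meta-solver in the class loses half of the digits in the worst case. This accounts for the kind of instability reported in [7, 1]. For fixed $K$, the hard problems have a residual comparable to $b$, and their condition number is $u^{-K/(K+1)}$ up to logarithmic factors. They are therefore numerically of full rank.

**Remark 3.** Theorem 4 does not cover meta-solvers that multiply by $A$, such as those of SIRR and FOSSILS. Nor does it cover coefficients computed from the residuals, as in LSQR. It concerns worst-case embeddings and errors, rather than a particular random sketch or rounding mode.

### 4.3 Comparison with SIRR and FOSSILS

The analysis of SIRR [1] assumes $u\kappa n^{3/2}<1$ and a lower bound on the optimal residual $r^*$. It also uses the inequality $\|\hat x\|\gtrsim\|x^*\|+n^{3/2}u\kappa^2\|r^*\|$ between the computed and exact solutions, which says that rounding errors do not cancel. The theorems for SPIR and FOSSILS assume $\kappa u\ll1$ [8], and Epperly notes that the proof for SPIR is not fully unconditional [9, §22.5]. Corollary 3 needs none of these hypotheses and no inner solver.

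In return, STR needs an SVD of the sketch, a bound on $\eta$, and a cutoff tied to the rounding level. Our dimensional factors are larger than the $n^2$ stated in [1], and we have not optimized the constants. We report no experiments and make no claim about practical speed.

## References

1. R. Xu and Y. Lu. Randomized iterative solver as iterative refinement: A simple fix towards backward stability. arXiv:2410.11115, 2024.
2. V. Rokhlin and M. Tygert. A fast randomized algorithm for overdetermined linear least-squares regression. *PNAS* 105, 2008.
3. H. Avron, P. Maymounkov and S. Toledo. Blendenpik: Supercharging LAPACK's least-squares solver. *SIAM J. Sci. Comput.* 32, 2010.
4. M. Pilanci and M. J. Wainwright. Iterative Hessian sketch. *JMLR* 17, 2016.
5. J. Lacotte and M. Pilanci. Faster least squares optimization. arXiv:1911.02675, 2019.
6. M. Meier, Y. Nakatsukasa, A. Townsend and M. Webb. Are sketch-and-precondition least squares solvers numerically stable? *SIAM J. Matrix Anal. Appl.* 45, 2024.
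7. E. N. Epperly. Fast and forward stable randomized algorithms for linear least-squares problems. arXiv:2311.04362, 2023.
8. E. N. Epperly, M. Meier and Y. Nakatsukasa. Fast randomized least-squares solvers can be just as accurate and stable as classical direct solvers. arXiv:2406.03468, 2024.
9. E. N. Epperly. Make the most of what you have: Resource-efficient randomized algorithms for matrix computations. arXiv:2512.15929, 2025.
10. E. N. Epperly, A. Greenbaum and Y. Nakatsukasa. Stable algorithms for general linear systems by preconditioning the normal equations. arXiv:2502.17767, 2025.
11. E. N. W. Epperly, D. Kressner and Y. Nakatsukasa. Randomized algorithms in numerical linear algebra for scientific computing. arXiv:2610.38157, 2026.
12. O. Balabanov, M. Melnichenko and M. W. Mahoney. Stable matrix-free Q-less QR via preconditioning and randomization. arXiv:2610.16101, 2026.
13. X. Meng, M. A. Saunders and M. W. Mahoney. LSRN: A parallel iterative solver for strongly over- or underdetermined systems. *SIAM J. Sci. Comput.* 36, 2014.
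14. D. Young. On Richardson's method for solving linear systems with positive definite matrices. *J. Math. and Phys.* 32, 1953.
15. M. Rozložník, A. Smoktunowicz and J. Kopal. A note on iterative refinement for seminormal equations. *Appl. Numer. Math.* 75, 2014.
16. B. Waldén, R. Karlson and J.-G. Sun. Optimal backward perturbation bounds for the linear least squares problem. *Numer. Linear Algebra Appl.* 2, 1995.
17. N. J. Higham. *Accuracy and Stability of Numerical Algorithms*, 2nd ed. SIAM, 2002.
18. E. Anderson et al. *LAPACK Users' Guide*, 3rd ed. SIAM, 1999.

## Organization of the Appendix

Section A.1 proves the backward error criteria. Sections A.2 and A.3 prove the upper bounds, and Sections A.4 and A.5 prove the lower bound and its consequences.

## A Proof of Main Results

### A.1 Proof of Lemma 1

(a) Put

$$
\Delta A_1=\frac{wx^\top}{1+\|x\|^2},\qquad \Delta b=-\frac{w}{1+\|x\|^2}.
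$$

Both have norm at most $\sqrt2\|w\|/X$, and they change the residual of $x$ to $r'=r-w$. The choice $w=r$ gives $\mathrm{BE}(x)\le\sqrt2\|r\|/X$, which proves the claim whenever $\|w\|\ge\|r\|/2$.

Otherwise $\|r'\|\ge\|r\|/2$. Add the further perturbation

$$
\Delta A_2=-\frac{r'r'^\top(A+\Delta A_1)}{\|r'\|^2},\qquad \|\Delta A_2\|\le\frac{\|A^\top r'\|}{\|r'\|}+\|\Delta A_1\|.
$$

The columns of $A+\Delta A_1+\Delta A_2$ are orthogonal to $r'$, and the new residual is a multiple of $r'$. So $x$ satisfies the perturbed normal equations. Adding the norms gives the claim.

(b) If $\delta>\|Av\|$, the claim follows from the Cauchy–Schwarz inequality. Otherwise let $\tilde r=r+\Delta b-\Delta A\,x$, so that $\|\tilde r-r\|\le\delta X$. From $v^\top(A+\Delta A)^\top\tilde r=0$ we get

$$
|v^\top A^\top r|\le\|Av\|\delta X+\delta(\|r\|+\delta X)\le\delta(2\|Av\|X+\|r\|).\qquad\square
$$

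### A.2 Proof of Theorem 2

Since $\mathrm{BE}\le1$, we may assume that $\lambda\le1$ and that the iterate to be bounded is $x_T$ with $T\ge1$. Then $\varepsilon\le1/C_0$, so $\sigma_1\asymp1$ by (2). Rename $\lambda\sigma_1$ as $\lambda$. Now $\lambda_t=\lambda\rho^{\lfloor t/\ell\rfloor}$, we have $\lambda_t\le\sigma_1\lesssim1$ for $t<T$, and

$$
\ell\varepsilon(\rho+\ell\sqrt n)\lesssim\lambda/C_0. \tag{6}
$$

Once $C_0$ is large, no hidden constant below depends on it. Define

$$
\bar r=\max_{0\le t\le T}\|r_t\|,\qquad N_t=\varepsilon X_t+\frac{\varepsilon\bar r}{\lambda_t}.
$$

**Step 1: the schedule.** The cutoff grows by the factor $\rho\ge1/\theta$ every $\ell$ steps, and $\lambda_{T-1}\lesssim1$. Hence, for $t<T$,

$$
\sum_{j=t}^{T-1}\frac1{\lambda_j}\lesssim\frac{\ell}{\lambda_t},\qquad \lambda_t(T-t)\lesssim\ell. \tag{7}
$$

For $j<t$ we have $\lfloor t/\ell\rfloor-\lfloor j/\ell\rfloor\le1+(t-1-j)/\ell$. Therefore

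$$
\theta^t\le\frac{\lambda}{\lambda_t},\qquad \frac1{\lambda_j}\le\frac{\rho\,\theta^{-(t-1-j)}}{\lambda_t}. \tag{8}
$$

**Step 2: geometry.** For $t<T$ put $B_t=AV_k\Sigma_k^{-1}$, where $k=k_t$. By (2), $SB_t=U_k-FV_k\Sigma_k^{-1}$ has its singular values within $\varepsilon/\lambda$ of $1$. So the eigenvalues of $B_t^\top B_t$ lie in

$$
J'=\left[\frac{(1-\varepsilon/\lambda)^2}{(1+\eta)^2},\ \frac{(1+\varepsilon/\lambda)^2}{(1-\eta)^2}\right].
$$

Fix $\gamma<\theta$ with $\gamma^p>2\eta^p/(1+\eta^{2p})$. By (3), (6) and continuity, if $C_0$ is large then

$$
\prod_{j=0}^{p-1}|1-\omega_jz|\le\gamma^p\qquad(z\in J'). \tag{9}
$$

Equation (2) also gives, with $\sigma_{n+1}=0$,

$$
\|Ay\|\lesssim(\sigma_i+\varepsilon)\|y\|\qquad\text{whenever } y\perp v_1,\dots,v_{i-1}. \tag{10}
$$

The vectors $Av_1,\dots,Av_{k_0}$ are linearly independent. Let $q_1,\dots,q_{k_0}$ be their Gram–Schmidt orthonormalization, in this order. Let $\Pi_t$ be the orthogonal projector onto

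$$
\operatorname{range}(B_t)=\operatorname{span}(q_1,\dots,q_{k_t}).
$$

These subspaces shrink as $t$ grows. The vector $A^\top q_i$ is orthogonal to $v_1,\dots,v_{i-1}$, and the range of $A^\top(I-\Pi_0)$ is orthogonal to $v_1,\dots,v_{k_0}$. Thus (10) yields

$$
\|A^\top q_i\|\lesssim\sigma_i\quad(i\le k_0),\qquad \|A^\top(I-\Pi_0)\|\lesssim\lambda. \tag{11}
$$

**Step 3: one step.** By (5),

$$
d_t=\omega_tV_k\Sigma_k^{-1}\big(B_t^\top(r_t+f_t)+\Sigma_k^{-1}e_t\big).
$$

We have $\|f_t\|\le N_t$ and $\|\Sigma_k^{-1}e_t\|\le\varepsilon(\bar r+\varepsilon X_t)/\lambda_t\le N_t$. Consequently

$$
\|d_t\|\lesssim\frac{\bar r+N_t}{\lambda_t},\qquad \|h_t\|\lesssim N_t,\qquad \big\|r_{t+1}-(I-\omega_tB_tB_t^\top)r_t\big\|\lesssim N_t. \tag{12}
$$

**Step 4: the size of the iterates.** From (12) and $\lambda_t\lesssim1$,

$$
\varepsilon|X_{t+1}-X_t|\lesssim\frac{\varepsilon}{\lambda_t}\,(\bar r+\varepsilon X_t).
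$$

Sum this backwards from $T$ and use (7). For each $t<T$,

$$
\max_{t\le j\le T}\varepsilon X_j\le\varepsilon X_T+O\!\Big(\frac{\ell\varepsilon}{\lambda_t}\Big)\Big(\bar r+\max_{t\le j\le T}\varepsilon X_j\Big).
$$

By (6), the maximum on the right can be absorbed into the left side. Summing forwards from $0$ works in the same way. We obtain

$$
\max_{t\le j<T}N_j\lesssim\varepsilon X_T+\frac{\ell\varepsilon\bar r}{\lambda_t},\qquad \max_{0\le j<T}N_j\lesssim\varepsilon X_0+\frac{\ell\varepsilon\bar r}{\lambda}. \tag{13}
$$

**Step 5: the active directions.** Put $a_0=\|r_0\|$ and $a_{t+1}=\|\Pi_tr_{t+1}\|$. Since the subspaces shrink, $\|\Pi_tr_t\|\le a_t$.

Let $t$ be a multiple of $p$. The matrix $B_t$ does not change during the next $p$ steps, and $\Pi_t$ commutes with $B_tB_t^\top$. Each factor $I-\omega_jB_tB_t^\top$ has norm $O(1)$. Hence (9) and (12) give, for indices up to $T$,

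$$
a_{t+p}\le\gamma^pa_t+O\Big(\sum_{j=t}^{t+p-1}N_j\Big),\qquad a_{t+i}\lesssim a_t+\sum_{j=t}^{t+i-1}N_j\quad(0<i<p).
$$

Unrolling these inequalities,

$$
a_t\lesssim\gamma^t\|r_0\|+\sum_{j<t}\gamma^{t-1-j}N_j\qquad(0\le t\le T). \tag{14}
$$

Insert the first bound of (13), then use (8) and $\gamma<\theta$:

$$
a_t\lesssim\varepsilon X_T+\frac{(\lambda+\ell\varepsilon\rho)\bar r}{\lambda_t}\lesssim\varepsilon X_T+\frac{\lambda\bar r}{\lambda_t}. \tag{15}
$$

**Step 6: the frozen directions.** For $i\le k_0$, let $\tau_i\ge1$ be the first $t$ with $\lambda_t>\sigma_i$, or $T$ if that is smaller. For $t\le\tau_i$ we have $|q_i^\top r_t|\le a_t$.

For $\tau_i\le j<T$ we have $k_j<i$, so **$Ad_j$ is exactly orthogonal to $q_i$**, whatever errors were made in computing the residual and the gradient. Only $h_j$ can change the coefficient $q_i^\top r_j$. By (11) and (12), it changes that coefficient by $O(\sigma_iN_j)$. Moreover $\sigma_i(T-\tau_i)\lesssim\ell$ by (7). Therefore

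$$
|q_i^\top r_t|\lesssim a_{\tau_i}+\ell\max_{\tau_i\le j<T}N_j\qquad(\tau_i\le t\le T), \tag{16}
$$

where an empty maximum is zero. In the same way, $(I-\Pi_0)Ad_j=0$ for every $j$, and $\lambda T\lesssim\ell$. So

$$
\|(I-\Pi_0)r_t\|\lesssim\|r_0\|+\ell\max_{j<T}N_j. \tag{17}
$$

**Step 7: the largest residual.** Combining (14), (16), (17) and the second bound of (13),

$$
\bar r\lesssim\sqrt n\Big(\|r_0\|+\ell\varepsilon X_0+\frac{\ell^2\varepsilon}{\lambda}\,\bar r\Big).
$$

By (6), the last term can be absorbed and $\sqrt n\,\ell\varepsilon\lesssim\lambda$. With

$$
\nu(x)=\|b-Ax\|+\lambda(1+\|x\|),
$$

this gives $\bar r\lesssim\sqrt n\,\nu(x_0)$.

Next we show that $\nu(x_0)\lesssim\nu(x)$ for every $x$. Let $k=k_0$. By (2) and (4),

$$
y_0-x=V_k\Sigma_k^{-1}g-(I-V_kV_k^\top)x,\qquad g=U_k^\top\big(S(b-Ax)+f-Fx\big).
$$

The embedding property gives $\|g\|\lesssim\nu(x)$. Hence

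$$
\lambda\|y_0\|\le\|g\|+\lambda\|x\|\lesssim\nu(x),
$$

and, by (10),

$$
\|A(y_0-x)\|\lesssim\|B_0g\|+\lambda\|x\|\lesssim\nu(x).
$$

Since $\|h\|\le\varepsilon\|y_0\|\le\lambda\|y_0\|$, the claim follows. Taking $x=x_T$,

$$
\bar r\lesssim\sqrt n\,\big(\|r_T\|+\lambda X_T\big). \tag{18}
$$

**Step 8: conclusion.** Let $\beta=\lambda+\rho^{-\lfloor T/\ell\rfloor}=\lambda+\lambda/\lambda_T$. By (16), (15), (13) and (6),

$$
|q_i^\top r_T|\lesssim\ell\varepsilon X_T+\frac{\lambda\bar r}{\lambda_{\tau_i}}\lesssim\ell\varepsilon X_T+\frac{\beta\bar r}{\sigma_i}.
$$

The second inequality holds because either $\lambda_{\tau_i}>\sigma_i$, or $\tau_i=T$ and $\sigma_i\lesssim1$.

Split $q_i^\top r_T=c_i'+c_i''$ with $|c_i'|\lesssim\ell\varepsilon X_T$ and $|c_i''|\lesssim\beta\bar r/\sigma_i$, and put $w=\sum_ic_i'q_i$. Then

$$
\|w\|\lesssim\sqrt n\,\ell\varepsilon X_T\lesssim\lambda X_T.
$$

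By (11) and (18),

$$
\|A^\top(r_T-w)\|\le\sum_i|c_i''|\,\|A^\top q_i\|+\|A^\top(I-\Pi_0)r_T\|\lesssim n\beta\bar r\lesssim n^{3/2}\beta\big(\|r_T\|+\lambda X_T\big).
$$

If $\|r_T\|>\lambda X_T$, Lemma 1(a) gives $\mathrm{BE}(x_T)\lesssim n^{3/2}\beta$. Otherwise either $r_T=0$, or Lemma 1(a) with $r_T$ in place of $w$ gives $\mathrm{BE}(x_T)\le3\lambda$. This proves the bound for every iterate.

Finally, the loop ends at the first $T$ with $\lambda_T>\sigma_1$. At that point $\lambda/\lambda_T\lesssim\lambda$, so $\beta\lesssim\lambda$. $\square$

### A.3 Proof of Corollary 3

(a) With $\ell=p$ we have $\rho\asymp1$, $\lambda\asymp\sqrt n\,\varepsilon$ and $\rho^{-\lfloor t/\ell\rfloor}\asymp\theta^t$. Since $\lambda\ge u$, the cutoff exceeds $\sigma_1$ within the stated number of steps.

(b) Let $\ell$ be the least multiple of $p$ with $\theta^{-\ell(K+1)}\ge1/\varepsilon$. Then

$$
\rho\asymp\varepsilon^{-1/(K+1)},\qquad \ell\lesssim1+\frac{\log(1/\varepsilon)}{K},\qquad \lambda\lesssim\sqrt n\,\ell^2\varepsilon^{K/(K+1)},\qquad \rho^{-K}\le\varepsilon^{K/(K+1)}.
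$$

Apply Theorem 2 at $t=K\ell$, or at the last iterate if the loop ends earlier. $\square$

### A.4 Proof of Theorem 4

**A family of problems with the same sketch.** Put

$$
n=K+1,\qquad \xi=\frac\eta2,\qquad \zeta=\frac{\xi}{16T^2},\qquad \rho^n=\frac{2\sqrt n\,\Omega}{\zeta u}=\frac{64\sqrt n\,\Omega T^2}{\eta u}.
$$

We must show that $\mathrm{BE}\ge\eta\rho^{-K}/100$.

Let $\Sigma=\operatorname{diag}(\sigma_i)$ with $\sigma_i=\rho^{1-i}$. Let $V$ be an orthogonal matrix with first column $v_1=n^{-1/2}(1,\dots,1)^\top$. Write $\mathbf e_i$ for the coordinate vectors, and let $W$ be the orthogonal matrix of order $n+1$ with columns

$$
w_1=\frac{\mathbf e_1+\mathbf e_2}{\sqrt2},\qquad w_i=\mathbf e_{i+1}\quad(2\le i\le n),\qquad w_{n+1}=\frac{\mathbf e_1-\mathbf e_2}{\sqrt2}.
$$

For a matrix $E$ with a single nonzero entry, equal to $1$ and off the diagonal, define

$$
[A\ \ b]=W(I+\xi E)\begin{bmatrix}\Sigma V^\top&0\\0&1\end{bmatrix},\qquad S=(I-\xi E)W^\top.
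$$

Then $S$ has distortion at most $\xi$. Since $E^2=0$, the sketch $S[A\ \ b]=\operatorname{diag}(\Sigma V^\top,1)$ does not depend on $E$. The method therefore makes the same choices for all these problems, and we may choose $E$ afterwards.

Because $(SA)^\top Sb=0$, the method starts at $x_0=0$. Because the $\sigma_i$ are distinct, each meta-solver has the form

$$
P_j=V\Sigma^{-1}Z_j\Sigma^{-1}V^\top
$$

with $Z_j$ diagonal. Call the index $i$ *active* in stage $j$ if $|(Z_j)_{ii}|\ge\zeta$.

Write $A^\top A=V\Sigma G\Sigma V^\top$, where $\|G\|\le(1+\xi)^2\le9/4$. Put $y=\Sigma V^\top(x-x^*)$, where $x^*$ is the exact solution. Then $A^\top(b-Ax)=-V\Sigma Gy$, and an exact step reads

$$
y_{t+1}-y_t=-\omega_tZ_jGy_t+\mu_t(y_t-y_{t-1}).
$$

**Inactive directions hardly move.** Suppose that at the beginning of some stage, $y=y_{\rm start}$ lies in a $G$-invariant coordinate subspace. Suppose also that all indices of this subspace are inactive from then on, and that all remaining operations are exact.

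The iterates stay in the subspace. Let $M$ be the maximum of their norms. The momentum starts from zero and $|\mu_t|\le1$, so each step has norm at most $\tfrac94T\zeta M$. The total displacement is therefore at most $\tfrac94T^2\zeta M=\tfrac{9}{64}\xi M$ at all times. Since $\xi\le1/2$, this gives $M\le\tfrac{128}{119}\|y_{\rm start}\|$, and so

$$
\|y_{\rm end}-y_{\rm start}\|\le\frac{\xi}{6}\,\|y_{\rm start}\|. \tag{19}
$$

**Case 1: some index $i$ is never active.** Take $E=\mathbf e_i\mathbf e_{n+1}^\top$, and let all operations be exact. Then

$$
G=I,\qquad b=w_{n+1}+\xi w_i,\qquad y_{\rm start}=-\xi\mathbf e_i.
$$

By (19), the output $x$ and its residual $r$ satisfy

$$
|v_i^\top A^\top r|\ge\frac{\xi\sigma_i}{2}\ge\frac{\xi\rho^{-K}}2,\qquad \|Av_i\|(1+\|x\|)\le2,\qquad \|r\|\le2. \tag{20}
$$

**Case 2: every index is active in some stage.** Let $j(i)$ be the last stage in which $i$ is active. The $K+1$ numbers $j(1),\dots,j(n)$ lie in $\{1,\dots,K\}$, so they cannot be strictly decreasing. Choose $i\ge2$ with $j(i)\ge j(i-1)$, and put $j=j(i)$. Both $i-1$ and $i$ are inactive after stage $j$.

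Take $E=\mathbf e_i\mathbf e_{i-1}^\top$. Then

$$
b=w_{n+1},\qquad x^*=0,\qquad G\mathbf e_i=\mathbf e_i+\xi\mathbf e_{i-1},
$$

and $\operatorname{span}(\mathbf e_{i-1},\mathbf e_i)$ is $G$-invariant. Let all operations before the last step $t$ of stage $j$ be exact. The iterates up to $x_t$ are then zero.

At step $t$ the method evaluates $A^\top b$. The first two rows of $A$ both equal $v_1^\top/\sqrt2$. So each of the $n$ inner products has exactly two nonzero terms, namely $1/(2\sqrt n)$ and $-1/(2\sqrt n)$. By committing relative errors of size at most $u$ in the first terms, we can make the result any vector whose entries are at most $u/(2\sqrt n)$ in absolute value.

We make it $\chi v_i$, where

$$
\omega_t(Z_j)_{ii}\,\chi=\rho^{-n}.
$$

This is permitted, because $|\chi|\le\Omega\rho^{-n}/\zeta=u/(2\sqrt n)$. All other operations are exact. At the end of stage $j$ we then have

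$$
y=\alpha\mathbf e_i,\qquad \alpha=\frac{\rho^{-n}}{\sigma_i}\le\frac1\rho.
$$

By (19), or trivially if no stage follows, $\|y_{\rm end}-\alpha\mathbf e_i\|\le\xi\alpha/6$. Hence

$$
(Gy_{\rm end})_{i-1}\ge\xi\alpha-\frac94\cdot\frac{\xi\alpha}{6}\ge\frac{\xi\alpha}2.
$$

Also $\|x\|\le2\alpha/\sigma_i$, $\|Av_{i-1}\|\le2\sigma_{i-1}$ and $\sigma_{i-1}\alpha=\rho^{-K}$. Therefore

$$
|v_{i-1}^\top A^\top r|\ge\frac{\xi\rho^{-K}}2,\qquad \|Av_{i-1}\|(1+\|x\|)\le2+4\rho\alpha\le6,\qquad \|r\|\le1+3\alpha\le4. \tag{21}
$$

**Conclusion.** By Lemma 1(b) and (20) or (21), any perturbation that makes $x$ a solution has size $\delta\ge\xi\rho^{-K}/32$. In both cases $\|A\|,\|b\|\le3/2$. So

$$
\mathrm{BE}(x)\ge\frac{\xi\rho^{-K}}{48}=\frac{\eta\rho^{-K}}{96}.\qquad\square
$$

### A.5 Proof of Corollary 5

Part (a) combines Theorem 4 with Corollary 3(b).

For sufficiency in (b), take $K=\lceil\log(1/u)/\log\log(1/u)\rceil$ in Corollary 3(b). Then $u^{K/(K+1)}\le u\log(1/u)$.

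For necessity, we may assume $K\le T$, so the dimensions in Theorem 4 are polylogarithmic in $1/u$. With $\rho$ as in Section A.4, that theorem gives

$$
\mathrm{BE}\ge\frac{\eta^2}{6400\sqrt n\,\Omega T^2}\;u\,\rho .
$$

A backward error of $u$ times a polylogarithm thus forces $\rho$ to be polylogarithmic in $1/u$. Since $\rho^{K+1}\ge1/u$, the number $K+1$ is at least a constant multiple of $\log(1/u)/\log\log(1/u)$. $\square$
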